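# Logistic Regression for Rare Events Data with More Covariates than Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rare events data with a fixed number of covariates, Wang (2020) showed that the logistic maximum likelihood estimator (MLE) is asymptotically normal at the rate $n_1^{-1/2}$, where $n_1$ is the number of events. We extend this theorem to fits that contain $p$ further inactive covariates, where $p$ may be much larger than $n_1$. With enough nonevents and an explicit correction of the intercept, the limit distribution is unchanged, although no penalty is used. If $m$ nonevents are used, the estimated coefficients of the added covariates keep their classical normal limit up to $p\approx 2n_1\log(m/n_1)$, and beyond this point the MLE does not exist. When the added covariates are normal, we find the critical window and the exact inflation of the MLE inside it. As a consequence, the MLE has its classical first-order behavior if and only if $m/n_1\gg(1+p/n_1)^{3/2}e^{p/(2n_1)}$.

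## 1 Introduction

In rare events data, the cases (responses equal to one) are vastly outnumbered by the controls (responses equal to zero). With a fixed number of covariates, Wang (2020) proved that the number of cases $n_1$ acts as the sample size for logistic regression. He also proved that most controls can be discarded, as long as those retained far outnumber the cases. Massive data sets, however, often have many covariates. Must the dimension then be small relative to $n_1$? Is the MLE inflated, as it is for balanced high-dimensional data? How many controls should be kept? This paper answers these questions for a model with a growing block of inactive covariates.

Earlier theory for rare events includes the bias corrections of King and Zeng (2001) and the work of Owen (2007). Owen showed that, for a fixed set of cases and infinitely many controls, the slope estimate depends on the cases only through their mean. Goldman and Zhang (2022) derived the fluctuations around that limit. The results of Wang (2020) have been extended, in fixed dimension, to nonlinear log odds and nonuniform sampling (Wang et al., 2021), distributed data (Li et al., 2023) and other links (Chen et al., 2024).

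Two recent papers let the dimension grow. Wang et al. (2026) proved oracle properties of the adaptive lasso, which removes the inactive covariates. Fu and Ning (2026) bounded the error of the unpenalized MLE when the expected number of cases exceeds the squared dimension, up to logarithmic factors. Both allow more general covariate distributions than we do, but neither describes the MLE when the dimension is comparable to $n_1$.

When the dimension is proportional to the sample size and the class proportions are fixed, the MLE has a sharp existence threshold (Candès and Sur, 2020) and is inflated below it (Sur and Candès, 2019; Salehi et al., 2019). Lyu et al. (2025) studied imbalance in that regime, and also the classification error of support vector machines with a vanishing minority class. These results do not give the distribution of the MLE when the event rate tends to zero.

Let $p$ be the number of inactive covariates and $m$ the number of controls used. Our findings are the following.

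- The limit distribution in Theorem 1 of Wang (2020) remains valid for $p$ as large as a multiple of $n_1\log n_1$, if $m$ is a large enough power of $n_1$. Only the intercept needs a correction.
- For $p\le(2-\epsilon)n_1\log(m/n_1)$, the MLE exists and its slopes show no inflation. For $p\ge(2+\epsilon)n_1\log(m/n_1)$, it does not exist. The constant 2 is the same for all sub-Gaussian distributions.
- For normal inactive covariates and $p/n_1\to\infty$, all the inflation takes place in a window of bounded width in $p/n_1$, where it is given by one equation involving the gamma function. This yields a necessary and sufficient condition on the number of controls.

Section 2 gives the model and the extension of Wang's theorem. Section 3 locates the point at which the classical theory fails. Section 4 discusses open questions, and the appendix contains the proofs.

## 2 Model setup and assumptions

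Let $(x_i,g_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,g,y)$, where $x\in\mathbb R^d$, $g\in\mathbb R^p$, and
$$
\Pr(y=1\mid x,g)=\sigma(\alpha_t+\beta_t^Tx),\qquad \sigma(s)=\frac{e^s}{1+e^s}.
$$
Write $\theta_t=(\alpha_t,\beta_t^T)^T$ and $z=(1,x^T)^T$. We keep all $n_1$ cases, and we keep each control independently with probability $\pi_0\in(0,1]$. The number of retained controls is $m$. The choice $\pi_0=1$ gives the full data.

Let $(\tilde\alpha,\hat\beta,\hat b)$ maximize the ordinary logistic likelihood of the retained data, with linear predictor $\alpha+\beta^Tx+b^Tg$. Put $\hat\alpha=\tilde\alpha+\log\pi_0$. We call this estimator the MLE, and we say that it exists if the maximizer is finite and unique.

With $\nu_1=E(n_1)$ and $\nu_0=E(m)$, define
$$
\kappa=p/\nu_1,\qquad L=\log(\nu_0/\nu_1).
$$
The following assumptions are in force throughout.

1. The dimension $d$, the law $F$ of $x$, and $\beta_t$ are fixed. We have $E(e^{s\|x\|})<\infty$ for all $s>0$, and $M_f=E(e^{\beta_t^Tx}zz^T)$ is positive definite. Moreover, $\alpha_t\to-\infty$ and $\nu_1\to\infty$.
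2. The vector $g$ is independent of $(x,y)$. Its coordinates are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.
3. $p=o(\nu_1^{3/2})$, and $L$ is bounded below.

Assumption 1 consists of the conditions of Theorem 1 of Wang (2020). Because the MLE is affine equivariant, the setup also covers jointly normal covariates with any nonsingular covariance and a dense slope vector, provided the variance of the linear predictor is fixed. In that case one takes $d=1$ and lets $x$ be the standardized linear predictor.

We use the notation
$$
\psi(\beta)=\log E(e^{\beta^Tx}),\quad \mu=\nabla\psi(\beta_t),\quad \Sigma=\nabla^2\psi(\beta_t),\quad I_t=\beta_t^T\mu-\psi(\beta_t).
$$
The averages of $x$ and $g$ over the cases are $\bar x$ and $\bar g$.

### 2.1 How many covariates can rare events data support

Define
$$
\varepsilon_n=\min_{0\le\tau\le1}\exp\{-\tau L+\tau(1+\tau)\kappa/2\}\ \le\ \frac{\nu_1}{\nu_0}e^{\kappa}.
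$$

**Theorem 1.** *If $\varepsilon_n(1+p/\sqrt{\nu_1})\to0$, then the MLE exists with probability tending to one, and*
$$
\sqrt{n_1}\left\{\begin{pmatrix}\hat\alpha+\frac12\|\hat b\|^2\\ \hat\beta\end{pmatrix}-\theta_t\right\}\longrightarrow \mathbb N(0,V_f)
$$
*in distribution, where $V_f=E(e^{\beta_t^Tx})M_f^{-1}$.*

**Remark 1.** For $p=0$ the condition reads $\nu_0/\nu_1\to\infty$. We thus recover Theorem 1 of Wang (2020) and the lossless case $c=0$ of his Theorem 3. For $p=O(\nu_1)$, the condition is $\nu_0\gg\nu_1+p\sqrt{\nu_1}$. If $\nu_0=\nu_1^{1+\ell}$ with $\ell>1/2$, it holds for $p\le k\nu_1\log\nu_1$ with any $k<\ell-1/2$. The number of events per variable can therefore tend to zero while $\hat\beta$ stays as efficient as the estimator that omits $g$.

**Remark 2.** The intercept correction is needed. Under the condition of Theorem 1, the proof shows that $\|\hat b\|^2=\kappa\{1+o_P(1)\}$ when $p\to\infty$. Hence the uncorrected $\hat\alpha$ has the fixed-dimensional limit only if $p=o(\sqrt{\nu_1})$.

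**Remark 3.** When $\kappa$ is large, $\hat b$ is far from its true value $0$, so the likelihood cannot be expanded at the true parameter. We expand at the random point $b=\bar g$, which is suggested by the limit in Owen (2007).

## 3 Efficiency up to the point of separation

We now ask when the MLE has its classical behavior to first order, meaning that
$$
\Pr(\text{the MLE exists})\to1,\qquad \hat\beta-\beta_t=o_P(1),\qquad \|\hat b-\bar g\|=o_P(\sqrt\kappa).\tag{1}
$$
In fixed dimension, $\bar g$ is the leading term of the full data MLE of $b$, and $E\|\bar g\|^2$ is about $\kappa$. Thus (1) says that neither the dimension nor the under-sampling adds to the error of $\hat b$ at first order.

### 3.1 The threshold for sub-Gaussian covariates

**Theorem 2.** *Let $p\to\infty$ and $L\to\infty$.*

*(a) If $(1+\kappa)\varepsilon_n\to0$, and in particular if $\limsup\kappa/L<2$, then (1) holds, and $\sqrt{n_1}\,\hat b_l\to\mathbb N(0,1)$ in distribution for each coordinate $l$.*

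*(b) If $\liminf\kappa/L>2$, then with probability tending to one a hyperplane strictly separates the cases from the retained controls, so the MLE does not exist.*

**Remark 4.** The location $\kappa\approx2L$ agrees with the capacity calculation of Gardner (1988) for strongly biased patterns. It also agrees with a formal limit of the curve of Candès and Sur (2020). The main point is part (a). With fixed class proportions, inflation is present well below the existence threshold. With rare events, it is absent at every fixed fraction of the threshold.

### 3.2 The critical window for normal covariates

Define
$$
\Lambda_n=L-\frac\kappa2-\frac32\log\kappa-\frac12\log(2\pi)+\frac32-I_t .
$$
For $0<\Lambda<\infty$, let $a=a(\Lambda)\in(0,1)$ solve
$$
-a\,\frac{\Gamma'(1-a)}{\Gamma(1-a)}-\log\Gamma(1-a)=\Lambda,\tag{2}
$$
and put $a(\infty)=1$. The left side of (2) increases strictly from $0$ to $\infty$, so the solution is unique.

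**Theorem 3.** *Let $g\sim\mathbb N(0,I_p)$, $\kappa\to\infty$, and $\Lambda_n\to\Lambda\in[-\infty,\infty]$.*

*(a) If $\Lambda<0$, then the probability that the MLE exists tends to zero.*

*(b) If $\Lambda=0$, then for every $B>0$, the probability that the MLE exists and satisfies $\|\hat\beta\|+\|\hat b\|/\sqrt\kappa\le B$ tends to zero.*

*(c) If $\Lambda>0$, then the MLE exists with probability tending to one, and with $a=a(\Lambda)$,*
$$
\hat\beta=\beta_t/a+o_P(1),\qquad \|\hat b-\bar g/a\|=o_P(\sqrt\kappa).
$$
*Moreover, $\sqrt{n_1}\,e^T\hat b\to\mathbb N(0,a^{-2})$ in distribution for any deterministic unit vectors $e\in\mathbb R^p$.*

**Remark 5.** The law of $x$ enters only through the shift $I_t$. The inflation factor $1/a$ equals $2$, $4/3$ and $10/9$ at $\Lambda\approx0.41$, $1.88$ and $7.13$, respectively. For large $\Lambda$ it is about $1+1/\Lambda$, so within the window it decreases slowly as controls are added.

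### 3.3 How many controls do we need

**Corollary 1.** *Let $g\sim\mathbb N(0,I_p)$ and $p\to\infty$. Then (1) holds if and only if*
$$
\frac{\nu_0}{\nu_1(1+\kappa)^{3/2}e^{\kappa/2}}\longrightarrow\infty.\tag{3}
$$

**Remark 6.** For bounded $\kappa$, condition (3) is the rule of Wang (2020) that controls should far outnumber cases. For large $\kappa$, the required number of controls per case grows exponentially. The exponent $\kappa/2$ is approximately the Kullback–Leibler divergence of $\mathbb N(\bar g,I_p)$ from the control law. This parallels the sample size needed for importance sampling (Chatterjee and Diaconis, 2018).

## 4 Discussion and future research

The cases and the controls play different roles. The cases determine the precision of each coefficient, while the controls determine how many covariates can be fitted at that precision.

Several questions remain. Condition (3) is exact for the first-order property (1), but we have not shown that the stronger condition of Theorem 1 is necessary for root-$n_1$ normality of $\hat\beta$. Theorem 3 is proved only for normal $g$, and it does not decide existence at $\Lambda=0$. Dependent non-normal covariates, weighted estimators and over-sampling are not covered. Finally, all our results are asymptotic, and their accuracy at practical sample sizes needs numerical study.

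# Appendix

We condition on the labels and the sampling indicators, and write $N=n_1$. Both $N/\nu_1-1$ and $m/\nu_0-1$ are $O_P(\nu_1^{-1/2})$, and $\kappa=o(\sqrt{\nu_1})$. Hence replacing $(\nu_1,\nu_0)$ by $(N,m)$ changes $\kappa$, $L$ and $\Lambda_n$ by $o_P(1)$, and it changes $\kappa$ and $\varepsilon_n$ by factors $1+o_P(1)$. Arguing along almost surely convergent subsequences, we may treat $N$ and $m$ as deterministic, with $\kappa=p/N$, $L=\log(m/N)$ and $\varepsilon=\varepsilon_n$. We pass to further subsequences when convenient.

The index $i$ runs over cases, $j$ over retained controls, and $k$ over both. The average over cases is denoted by $\mathbb P_N$.

The observations are conditionally independent. The law $F_0$ of $x_j$ has density $\{1-\sigma(\alpha_t+\beta_t^Tx)\}/\Pr(y=0)$ with respect to $F$. This density is bounded and tends to one. The law $F_1$ of $x_i$ satisfies
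$$
dF_1=e^{\beta_t^Tx-\psi_n}dF_0,\qquad \psi_n=\log\frac{\Pr(y=1)}{\Pr(y=0)}-\alpha_t .
$$
By dominated convergence, $\psi_n\to\psi(\beta_t)$, the mean $\mu_n$ of $F_1$ tends to $\mu$, and its covariance tends to $\Sigma$. Every exponential moment of $F_0$ and $F_1$ is bounded in $n$.

## A.1 Proof of Theorem 1

**Lemma 1.** *Suppose that $(1+\kappa)\varepsilon\to0$, and let $\delta^2=1/N+\kappa\varepsilon+p/N^2$. Then the MLE exists with probability tending to one, $\|\hat b-\bar g\|=O_P(\delta)$, and*
$$
\begin{aligned}
\hat\beta-\beta_t&=\Sigma^{-1}(\bar x-\mu_n)+O_P(\kappa\varepsilon)+o_P(N^{-1/2}),\\
\tilde\alpha+\tfrac12\|\hat b\|^2&=-L-\psi_n-\mu_n^T(\hat\beta-\beta_t)+O_P(\kappa\varepsilon)+o_P(N^{-1/2}).
\end{aligned}
$$

*Proof.* Call $h=h_n(x)$ a *weight* if $|h|\le Ce^{C\|x\|}$ for a fixed $C$. Let $f$ stand for either $\sigma$ or $\sigma'$, and let $\varphi(t)=\min(t^2,|t|)$.

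The function $\varphi$ is 2-Lipschitz. For independent pairs $(c_k,v_k)$ of scalars and vectors, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) therefore give
$$
E\sup_{\|\Delta\|\le R}\Big|\sum_k\big[c_k\varphi(\Delta^Tv_k)-E\{c_k\varphi(\Delta^Tv_k)\}\big]\Big|\le8R\Big(\sum_kE\,c_k^2\|v_k\|^2\Big)^{1/2}.\tag{A.1}
$$

*Step 1: the reference point.* Let $K$ be the cumulant generating function of a coordinate of $g$. It satisfies $0\le K(t)\le\min(Ct^2,\,t^2/2+C|t|^3)$.

The coordinates $\bar g_l$ are i.i.d., with $E|\bar g_l|^q=O(N^{-q/2})$ and $E\bar g_l^3=O(N^{-2})$. Since $p=o(N^{3/2})$, we have $\sum_l|\bar g_l|^3=o_P(1)$. Also, $\|\bar g\|^2=\kappa+O_P(\sqrt p/N)$. A fourth-order Taylor expansion gives
$$
\Omega:=\sum_lK(\bar g_l)=\tfrac12\|\bar g\|^2+O_P\big(p/N^2+\sqrt p/N^{3/2}\big)=\tfrac12\|\bar g\|^2+o_P(N^{-1/2}),\tag{A.2}
$$
and $\Omega=O_P(\kappa)$. Define
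$$
\eta^*=-L+\beta_t^Tx-\psi_n,\qquad \omega=\bar g^Tg-\Omega,\qquad \eta=\eta^*+\omega,
$$
and
$$
\xi=(1,(x-\mu_n)^T)^T,\qquad \tilde g=g-\bar g,\qquad v=(\xi^T,\tilde g^T)^T .
$$

Given the cases, let $Q$ be the probability measure with density $(m/N)e^\eta$ relative to the law of a control. Under $Q$, the vector $x$ has law $F_1$ and is independent of $g$. The coordinates of $g$ are independent, with cumulant generating functions $K(\bar g_l+\cdot)-K(\bar g_l)$.

It follows that $\|E_Q\tilde g\|=O_P(\sqrt p/N)$. It also follows that, with probability tending to one, all unit vectors $e$ satisfy
$$
E_Q(e^Tv)^2\ge c,\qquad E_Q(e^Tv)^4\le C.\tag{A.3}
$$
An $N\times p$ matrix of i.i.d. centered sub-Gaussian entries has operator norm $O_P(\sqrt N+\sqrt p)$ (Vershynin, 2018, Theorem 4.4.5). Thus
$$
\sup_{\|e\|=1}\mathbb P_N(e^Tv)^2=O_P(1+\kappa).\tag{A.4}
$$

Let $U$ be one coordinate of $g$. Uniformly in $|\tau|\le4$,
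$$
\begin{aligned}
E_Qe^{\tau\omega}&=\exp\Big\{\sum_lK((1+\tau)\bar g_l)-(1+\tau)\Omega\Big\}=e^{\tau(1+\tau)\kappa/2+o_P(1)},\\
Ee^{\tau\bar g^Tg_i}&=\big[E\exp\{\tau U^2/N+(N-1)K(\tau U/N)\}\big]^p\le e^{(\tau+\tau^2/2)\kappa+O(p/N^2)}.
\end{aligned}\tag{A.5}
$$
The last step uses $e^Y\le1+Y+Y^2e^{|Y|}$, with $|Y|\le CU^2/N$.

Now take the $\tau$ that attains $\varepsilon$, and use $\sigma(\eta)\le e^{\tau\eta}$ and $\Omega=\kappa/2+o_P(1)$. For every weight $h$, we obtain
$$
(\mathbb P_N+E_Q)[\sigma(\eta)|h|]=O_P(\varepsilon),\qquad E_Q[\sigma(\eta)|h|\,\|\tilde g\|^2]=O_P(\varepsilon p).\tag{A.6}
$$
For the second bound, note that the coordinates of $\tilde g$ still have bounded second moments after tilting $Q$ by $e^{\tau\omega}$.

*Step 2: sums over cases.* We claim that, for every weight $h$ and every fixed $C$,
$$
(\mathbb P_N-E_Q)[\sigma(\eta)h]=O_P\big(\sqrt{\varepsilon/N}+\kappa\varepsilon\big),\tag{A.7}
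$$
$$
\|\mathbb P_N[f(\eta)h\tilde g]\|+\|E_Q[f(\eta)h\tilde g]\|=O_P(\delta),\tag{A.8}
$$
$$
\sup_{\|\Delta\|\le C\delta}\mathbb P_N[\sigma'(\eta)|h|\varphi(\Delta^Tv)]=O_P(\delta^2).\tag{A.9}
$$
If $\kappa\ge1$, then (A.7) is immediate from (A.6). The other two bounds follow from the Cauchy–Schwarz inequality, (A.3), (A.4) and (A.6), using $f^2\le\sigma$ and $\varphi(t)\le|t|$.

Suppose now that $\kappa<1$. Since $\varepsilon\ge e^{-L}$, the functions $e^{\eta^*}/\varepsilon$ and $f(\eta^*)/\varepsilon$ are weights. Independence of $x$ and $g$ gives $\|\mathbb P_N[hg]\|=O_P(\sqrt\kappa)$. For $\mathbb M=\mathbb P_N$ or $\mathbb M=E_Q$, we therefore have
$$
\|\mathbb M[h\tilde g]\|=O_P(\sqrt\kappa),\qquad \mathbb M[h\omega]=O_P(\kappa).\tag{A.10}
$$
We also have
$$
\mathbb M[|h|\omega^2e^{2|\omega|}]=O_P(\kappa).\tag{A.11}
$$
To see this, note that $\bar g^Tg_i$ is a sum of $p$ i.i.d. terms with mean $1/N$ and fourth moment $O(N^{-2})$. Its fourth moment is therefore $O(\kappa^2)$. By (A.3), $E_Q(\bar g^Tg)^4=O_P(\kappa^2)$ as well. Then (A.11) follows from Cauchy–Schwarz, (A.5) and $\Omega=O_P(\kappa)$.

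Taylor's theorem gives
$$
|\sigma(\eta)-\sigma(\eta^*)-\sigma'(\eta^*)\omega|\le e^{\eta^*}\omega^2e^{|\omega|},\qquad |f(\eta)-f(\eta^*)|\le e^{\eta^*}|\omega|e^{|\omega|}.
$$
Since $(\mathbb P_N-E_Q)[\sigma(\eta^*)h]=O_P(\varepsilon/\sqrt N)$, the first inequality and (A.10)–(A.11) prove (A.7).

By the second inequality, (A.11) and Cauchy–Schwarz, replacing $\eta$ by $\eta^*$ changes (A.8) by $O_P(\varepsilon\sqrt\kappa)$ and (A.9) by $O_P(\varepsilon\sqrt\kappa\,\delta)$. After this replacement, (A.8) follows from (A.10).

For (A.9), absorb the centering of $g$ into the first coordinate of $\Delta$, which multiplies $\|\Delta\|$ by at most $1+\|\bar g\|=O_P(1)$. Then apply (A.1) to the i.i.d. vectors $(\xi_i,g_i)$. The mean is $O(\varepsilon\delta^2)$ and the deviation is $O_P(\delta\varepsilon\sqrt{(1+p)/N})$. Both are $O_P(\delta^2)$.

*Step 3: sums over all observations.* Given the cases, a control sum $\sum_jf(\eta_j)H(x_j,g_j)$ has mean $NE_Q[e^{-\eta}f(\eta)H]$ and total variance at most $NE_Q[\sigma(\eta)\|H\|^2]$. Moreover, $e^{-\eta}\sigma=1-\sigma$ and $e^{-\eta}\sigma'=1-\sigma-\sigma'$. Adding the cases and using (A.6)–(A.8), we get
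$$
\begin{aligned}
N^{-1}\sum_k\sigma(\eta_k)\xi_k&=(1,0^T)^T+O_P\big(\sqrt{\varepsilon/N}+\kappa\varepsilon\big),\\
N^{-1}\sum_k\sigma'(\eta_k)\xi_k\xi_k^T&=\operatorname{diag}(1,\Sigma)+o_P(1),\\
\Big\|N^{-1}\sum_kf(\eta_k)h(x_k)\tilde g_k\Big\|&=O_P(\delta).
\end{aligned}\tag{A.12}
$$

*Step 4: existence and rate.* Parametrize the linear predictor as $\eta+\Delta^Tv$, with $\Delta=(\Delta_0,\Delta_\beta,\Delta_b)$. The gradient of the negative log-likelihood is
$$
S(\Delta)=\sum_k\sigma(\eta_k+\Delta^Tv_k)v_k-N\,(1,(\bar x-\mu_n)^T,0^T)^T .
$$
By (A.12), $\|S(0)\|=O_P(N\delta)$. Put
$$
t_k=\Delta^Tv_k,\qquad D_k=t_k\{\sigma(\eta_k+t_k)-\sigma(\eta_k)\},
$$
so that $\Delta^TS(\Delta)=\Delta^TS(0)+\sum_kD_k$. We use the self-concordance property $|\sigma''|\le\sigma'$ (Bach, 2010). It gives $e^{-|t|}\le\sigma'(\eta+t)/\sigma'(\eta)\le e^{|t|}$, and hence $D_k\ge\sigma'(\eta_k)\varphi(t_k)/2$.

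By (A.1) and (A.6), uniformly over unit vectors $e$,
$$
N^{-1}\sum_j\sigma'(\eta_j)\varphi(e^Tv_j)=E_Q[\{1-\sigma(\eta)\}^2\varphi(e^Tv)]+O_P(\delta)=E_Q\varphi(e^Tv)+o_P(1).
$$
The last expectation is bounded away from zero, by (A.3) and the Paley–Zygmund inequality. In particular, the design has full column rank.

Since $\varphi(st)\ge s^2\varphi(t)$ for $0\le s\le1$, we obtain $\sum_kD_k\ge cN\|\Delta\|^2$ for all $\|\Delta\|\le1$, with probability tending to one. By convexity, a unique minimizer $\hat\Delta$ exists, and at this point
$$
\|\hat\Delta\|=O_P(\delta),\qquad \sum_kD_k=-\hat\Delta^TS(0)=O_P(N\delta^2).\tag{A.13}
$$

*Step 5: linearization.* Let $R_k=\sigma(\eta_k+t_k)-\sigma(\eta_k)-\sigma'(\eta_k)t_k$. Then
$$
\|\xi_k\|\,|R_k|\le D_k+\sigma'(\eta_k)e^{3\|\xi_k\|}\varphi(t_k).
$$
If $|t_k|>\|\xi_k\|$, this follows from the triangle inequality and $\|\xi_k\|\ge1$. Otherwise, it follows from $|R_k|\le\sigma'(\eta_k)e^{\|\xi_k\|}t_k^2$ and $t_k^2\le\|\xi_k\|\varphi(t_k)$.

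At $\hat\Delta$, the right side sums to $O_P(N\delta^2)$. For the first term, this is (A.13). For the second term, we use (A.9) on the cases, and (A.1), (A.3) and (A.6) on the controls. The first $d+1$ equations of $S(\hat\Delta)=0$, together with (A.12), now give
$$
\{\operatorname{diag}(1,\Sigma)+o_P(1)\}\begin{pmatrix}\hat\Delta_0\\ \hat\Delta_\beta\end{pmatrix}=\begin{pmatrix}0\\ \bar x-\mu_n\end{pmatrix}+O_P\big(\sqrt{\varepsilon/N}+\delta^2\big).
$$
Finally, $\hat\beta=\beta_t+\hat\Delta_\beta$, $\hat b=\bar g+\hat\Delta_b$, and
$$
\tilde\alpha+\tfrac12\|\hat b\|^2=-L-\psi_n+\hat\Delta_0-\mu_n^T\hat\Delta_\beta+\big(\tfrac12\|\bar g\|^2-\Omega\big)+\tfrac12\|\hat\Delta_b\|^2 .
$$
The lemma follows from (A.2) and $\delta^2=\kappa\varepsilon+o(N^{-1/2})$. ∎

*Proof of Theorem 1.* The condition gives $\varepsilon\to0$ and $\kappa\varepsilon=o(N^{-1/2})$. In particular, $\nu_0/\nu_1\to\infty$. By Lemma 1 and the formula for $\psi_n$,
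$$
\hat\alpha+\tfrac12\|\hat b\|^2-\alpha_t=\log(N/\nu_1)-\log(m/\nu_0)-\mu^T(\hat\beta-\beta_t)+o_P(N^{-1/2}).
$$
Conditionally, $\sqrt N(\hat\beta-\beta_t)\to\mathbb N(0,\Sigma^{-1})$ by Lyapunov's theorem.

Now remove the conditioning. We have $\sqrt N\log(m/\nu_0)=o_P(1)$ and $\sqrt N\log(N/\nu_1)\to\mathbb N(0,1)$. The latter variable depends only on the labels, so the two normal limits are independent. The joint covariance is
$$
\begin{pmatrix}1+\mu^T\Sigma^{-1}\mu&-\mu^T\Sigma^{-1}\\-\Sigma^{-1}\mu&\Sigma^{-1}\end{pmatrix}=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}^{-1}=V_f.\qquad∎
$$

## A.2 Proof of Theorem 2

(a) If $\limsup\kappa/L<2$, then a small fixed $\tau$ gives $\varepsilon\le e^{-cL}$, so $(1+\kappa)\varepsilon\to0$. Lemma 1 then yields (1), because $\delta^2/\kappa=1/p+\varepsilon+1/N\to0$.

Set $\hat b=0$ when the MLE does not exist. The coordinates of $\hat b-\bar g$ are exchangeable, so for every $\epsilon>0$,
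$$
\Pr\{N(\hat b_l-\bar g_l)^2>\epsilon\}\le E\min\{1,\|\hat b-\bar g\|^2/(\kappa\epsilon)\}\to0 .
$$
The central limit theorem for $\bar g_l$ completes the proof of (a).

(b) Let $G$ be the matrix with rows $g_k^T$. We use the restricted isometry property (Foucart and Rauhut, 2013, Theorem 9.2). If $p\ge Cs\log\{e(N+m)/s\}$, then with probability at least $1-2e^{-cp}$, all $s$-sparse vectors $q$ satisfy
$$
\tfrac12p\|q\|^2\le\|G^Tq\|^2\le\tfrac32p\|q\|^2 .
$$
Since $p\ge2NL$ and $L\to\infty$, we can take $s=\lfloor c'N\rfloor$ for a small $c'>0$.

Suppose that $G^Tq=0$. As is standard in compressed sensing, split $q$ into blocks $q_{(0)},q_{(1)},\dots$ of $s$ entries, in decreasing order of magnitude. Then
$$
\sum_{l\ge1}\|q_{(l)}\|\le\|q\|_1/\sqrt s,\qquad \|q_{(0)}\|\le\sqrt3\sum_{l\ge1}\|q_{(l)}\|.
$$
Hence $\|q\|\le3\|q\|_1/\sqrt s$.

If the two classes cannot be strictly separated, there are probability vectors $w$ and $u$ with $\sum_iw_ig_i=\sum_ju_jg_j$. By the preceding bound, $\|w\|+\|u\|\le C/\sqrt N$. Each $\bar g^Tg_i$ has mean $\kappa$ and variance $O(\kappa)$, so
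$$
\sum_iw_i\bar g^Tg_i\ge\kappa-O_P(\sqrt\kappa).
$$
Choose $\vartheta\in(0,1)$ with $L-\vartheta^2\kappa/2\to-\infty$. Since $t_+^2\le Ce^{\vartheta t}$, the conditional mean of $\sum_j(\bar g^Tg_j-\vartheta\kappa)_+^2$ given the cases is at most $Cm\,e^{-\vartheta^2\kappa/2+o_P(1)}=o_P(N)$. Thus
$$
\sum_ju_j\bar g^Tg_j\le\vartheta\kappa+o_P(1).
$$
As $\kappa\to\infty$, the last two displays are incompatible with probability tending to one. ∎

## A.3 Proof of Theorem 3

Let $\phi$ be the standard normal density, and put
$$
r=\sqrt\kappa,\qquad \lambda=\log\frac{m\phi(r)}{Nr^3}=\Lambda_n-\frac32+I_t .
$$
Let $X$ and $G$ have rows $x_k^T$ and $g_k^T$. Let $Z\in\mathbb R^{N+m}$ and $\mathbf h\in\mathbb R^p$ be standard normal vectors, independent of each other and of the data. Inside an expectation, $Z$ denotes one coordinate. Note that $\|\mathbf h\|/\sqrt N=r+O_P(N^{-1/2})$ and $r=o(\sqrt N)$.

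We use the Gaussian min–max theorem (Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3), which Salehi et al. (2019) applied to logistic regression. For compact constraint sets and a continuous function $\Upsilon$, let
$$
P=\min_b\max_q\{q^TGb+\Upsilon(b,q)\},\qquad P'=\min_b\max_q\{\|b\|q^TZ+\|q\|\mathbf h^Tb+\Upsilon(b,q)\}.
$$
Then $\Pr(P<c)\le2\Pr(P'\le c)$. If the sets are convex and $\Upsilon$ is convex–concave, then also $\Pr(P>c)\le2\Pr(P'\ge c)$.

With $Y_j=r(Z_j-r)$, a change of variables gives
$$
E\,\frac1{Nr^2}\sum_jH(x_j,Y_j)=e^\lambda\iint H(x,Y)\,e^{-Y-Y^2/(2r^2)}\,dY\,dF_0(x).\tag{A.14}
$$
The variance of this average is at most $(Nr^2)^{-1}$ times the same expression with $H^2$ in place of $H$.

### Part (a)

Choose $c>0$ such that $\Lambda_n\le-c$ for large $n$, and let $c_0=\beta_t^T\mu-3/2-c$. Define
$$
\tau_i=r+\frac{c_0+c/2-\beta_t^Tx_i}{r},\qquad \tau_j=r+\frac{c_0-\beta_t^Tx_j}{r},
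$$
$$
\mathcal V(\eta)^2=\sum_i(\tau_i-\eta_i)_+^2+\sum_j(\eta_j-\tau_j)_+^2 .
$$
We have $\mathbb P_N(\tau_i-Z_i)^2=r^2-2-c+o_P(1)$. By (A.14),
$$
N^{-1}\sum_j(Z_j-\tau_j)_+^2\le2e^{\lambda+\psi_n-c_0}+o_P(1)\le2+o_P(1).
$$
Thus $\mathcal V(Z)<\|\mathbf h\|$ with probability tending to one.

Now $\mathcal V(\eta)$ is the maximum of $q^T(\eta-\tau)$ over $\|q\|\le1$ with $q_i\le0\le q_j$. Apply the convex comparison on $\|b\|\le1$. The choice $b=-\mathbf h/\|\mathbf h\|$ gives $P'\le0$ on the event above. Hence, with probability tending to one, $\mathcal V(Gb)=0$ for some $b$. For this $b$, the function $\beta_t^Tx/r+b^Tg$ strictly separates the classes.

### An auxiliary problem

From now on $\Lambda\ge0$, and we may assume that $\lambda/r\to\gamma\in[0,\infty]$.

Let $\mathcal L(\eta)$ be the negative log-likelihood at linear predictors $\alpha+\eta_k$, minimized over $\alpha$. Convex duality gives
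$$
\mathcal L(\eta)=\max_{q\in\mathcal Q}\{q^T\eta+\mathcal H(q)\}.
$$
Here $\mathcal Q$ consists of the vectors $q=(-w,u)$ with $w_i,u_j\in[0,1]$ and $\sum w_i=\sum u_j$, and $\mathcal H(q)$ is the sum of the binary entropies of the $|q_k|$. For $t\ge0$, define the convex function
$$
A(\beta,t)=N^{-1}\max_{q\in\mathcal Q}\{q^T(X\beta+trZ)-tr\|\mathbf h\|\|q\|+\mathcal H(q)\}.
$$
For compact $\mathcal K$, the comparison theorem gives
$$
\begin{aligned}
\Pr\Big\{\min_{(\beta,\|b\|/r)\in\mathcal K}\mathcal L(X\beta+Gb)<Nc\Big\}&\le2\Pr\{\min_{\mathcal K}A\le c\},\\
\Pr\Big\{\min_{\|b\|\le tr}\mathcal L(X\beta+Gb)>Nc\Big\}&\le2\Pr\{A(\beta,t)\ge c\}.
\end{aligned}\tag{A.15}
$$
To include $\beta$ in the first minimum, apply the theorem to the vector $(\epsilon\beta,b)$ and let $\epsilon\downarrow0$.

We use (A.15) through the following *localization argument*. Let $\mathcal B$ be a small open ball inside $\mathcal K_0=\{\|\beta\|\le B,\ 0\le t\le B\}$. Suppose that, for deterministic $V_n$ and some $c>0$:

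- $A\ge V_n+c-o_P(1)$ uniformly on $\mathcal K_0\setminus\mathcal B$;
- $A\le V_n+o_P(1)$ at a deterministic point of $\mathcal B$.

Then, with probability tending to one, every minimizer of the loss over $\{\|\beta\|\le B,\|b\|\le Br\}$ has $(\beta,\|b\|/r)\in\mathcal B$. Such a minimizer is interior, and hence global. It is unique, because the global minimizers form an affine set.

The next two lemmas bound $A$ from below and above.

**Lemma 2.** *Let $0\le u=u_n(x,Z)\le C/r^2$ be such that $dQ=(m/N)u\,\phi(Z)\,dZ\,dF_0$ is a probability measure under which $x$ is uniformly bounded. Put $M=-E_Q\log u$. Suppose that*
$$
E_Qx\to\bar\mu,\qquad rE_Q(Z-r)\to\rho_1,\qquad r^2E_Qu\to\rho_2,\qquad M/r\to\gamma,
$$
*and that $\operatorname{Var}_QZ=O(1)$ and $\operatorname{Var}_Q\log u=O(r^2)$. Let $\chi=\chi(Z)\ge0$ be a fixed bounded function, with $\chi=0$ and $\gamma E\chi=0$ if $\gamma=\infty$. Put $c_\chi=E(Z\chi)-\frac12\operatorname{Var}\chi$. Then, uniformly on bounded sets,*
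$$
A(\beta,t)\ge M+1+\beta^T(\bar\mu-\mu)+t(\rho_1-\rho_2/2+c_\chi)-\gamma E\chi-o_P(1).
$$

*Proof.* Let $u_j=u(x_j,Z_j)$ and $w_i=1-\chi(Z_i)/r$, and let $\bar w=\mathbb P_Nw$. By Chebyshev's inequality, $N^{-1}\sum u_j\to1$ in probability, and for any function $H$,
$$
\frac{\sum_ju_jH_j}{\sum_ju_j}=E_QH+O_P\Big(\frac{\sqrt{\operatorname{Var}_QH}}{r\sqrt N}\Big).
$$
Rescale the $u_j$ by the factor $N\bar w/\sum u_j=1+o_P(1)$. With probability tending to one, this gives a vector $q\in\mathcal Q$, and
$$
\begin{aligned}
X^Tq/N&=\bar\mu-\mu+o_P(1),\\
r\,q^TZ/N&=\bar wr^2+\rho_1+E(Z\chi)+o_P(1),\\
\|q\|^2/N&=\bar w^2+r^{-2}\{\operatorname{Var}\chi+\rho_2+o_P(1)\}.
\end{aligned}
$$
The last line implies $r\|\mathbf h\|\|q\|/N=\bar wr^2+(\operatorname{Var}\chi+\rho_2)/2+o_P(1)$.

The binary entropy of $u$ is at least $u(1-u-\log u)$. Dropping the entropy of the cases, we get
$$
\mathcal H(q)/N\ge\bar wM+1-o_P(1)=M+1-\gamma E\chi-o_P(1).
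$$
Substituting $q$ into the definition of $A$ proves the lemma. ∎

**Lemma 3.** *Fix $\beta$, and let $t_n\to t>0$ and $s=t_nr$. Let $M\to\infty$ with $M/r\to\gamma$. Suppose that random numbers $v_j$ and a constant $V$ satisfy*
$$
\frac1{Ns^2}\sum_jv_j^2\le V+o_P(1),\qquad \frac1N\sum_je^{\beta^Tx_j+s(Z_j-r)-v_j-M}\le1+o_P(1).
$$
*Let $\zeta=\zeta(Z)$ be either zero or a square-integrable function with $E\zeta=0$ and $t\sup\zeta<\gamma$. Then*
$$
A(\beta,t_n)\le M+1-\beta^T\mu+\tfrac t2\{V+E(Z-\zeta)^2\}+o_P(1).
$$

*Proof.* By Cauchy–Schwarz, $NA(\beta,t_n)\le\mathcal L(X\beta+sZ+\Delta)$ whenever $\|\Delta\|\le s\|\mathbf h\|$. Take $\Delta_j=-v_j$ and
$$
\Delta_i=s\{\varrho+(\zeta_i-\bar\zeta)-(Z_i-\bar Z)\}-\beta^T(x_i-\bar x),
$$
where bars denote case averages and $\varrho>0$ is chosen to make $\|\Delta\|=s\|\mathbf h\|$. Then
$$
r^2-V-E(Z-\zeta)^2-o_P(1)\le\varrho^2\le r^2+o_P(1).
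$$
Hence $-o_P(1)\le s(r-\varrho)\le\frac t2\{V+E(Z-\zeta)^2\}+o_P(1)$.

Choose $\alpha=-sr-M$. Since $\log(1+e^\eta)\le e^\eta$, the controls contribute at most $N\{1+o_P(1)\}$ to the loss. The case predictors are
$$
-M+\beta^T\bar x+s\bar Z-s(r-\varrho)+s(\zeta_i-\bar\zeta),
$$
and their maximum tends to $-\infty$ in probability. The average case loss is therefore minus the average of these predictors, plus $o_P(1)$. ∎

The case terms in the two lemmas match when $t=1$ or $\gamma=0$. That is, there is a number $c(\gamma)$ that is approached both by $c_\chi-\gamma E\chi$ and by $\frac12E(Z-\zeta)^2$, for admissible $\chi$ and $\zeta$. To verify this, write $\zeta_k=\min(Z,k)-E\min(Z,k)$, so that $\sup\zeta_k=E\max(Z,k)$.

- If $\gamma=0$, take $\zeta=0$ and $\chi=T+\max\{-T,\min(Z,T)\}$ with $T\to\infty$. This gives $c(0)=1/2$.
- If $\gamma=\infty$, take $\chi=0$ and $\zeta=\zeta_k$ with $k\to\infty$. This gives $c(\infty)=0$.
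- Otherwise, let $k$ solve $E\max(Z,k)=\gamma$. Take $\chi=\min\{(Z-k)_+,T\}$ with $T\to\infty$, and $\zeta=\zeta_{k'}$ with $k'\uparrow k$. Both limits equal $\frac12\operatorname{Var}(Z-k)_+$.

Finally, let $D(\beta)=\psi(\beta)-\beta^T\mu+I_t$. This function is strictly convex and has its minimum value $0$ at $\beta_t$.

### Finite $\Lambda$

Here $\gamma=0$. We claim that, for fixed $\beta$ and $t>1$,
$$
A(\beta,t)-2\log r\longrightarrow\Psi(\beta,t):=t\{\Lambda+D(\beta/t)+\log\Gamma(1-1/t)\}\tag{A.16}
$$
in probability.

In the proof of this claim, write $a=1/t$. Let $\lambda_\infty=\lim\lambda$, and let $d\Pi=e^{\lambda_\infty-Y}dY\,dF(x)$ be the limit of the measure in (A.14). Define $W=W(x,Y)>0$ by
$$
W+\log W=\beta^Tx+(Y-\tau)/a,\qquad \tau=\lambda_\infty+\psi(a\beta)+\log\Gamma(1-a)+a\log a .
$$
Then
$$
\Pi(W>w)=\frac{(we^w)^{-a}}{\Gamma(1-a)a^a},\qquad a\int W\,d\Pi=1,\qquad a^2\int W^2d\Pi=2(1-a).
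$$

For the upper bound, take $v_j=W(x_j,Y_j)$ and $M=2\log r+\tau/a-\log a$. By (A.14) and dominated convergence, Lemma 3 applies with $V=2(1-a)$ and $\zeta=0$. Up to $o_P(1)$, it bounds $A-2\log r$ by
$$
\frac\tau a-\log a+1-\beta^T\mu+\frac{3-2a}{2a}=\Psi(\beta,t).\tag{A.17}
$$

For the lower bound, apply Lemma 2 with $u$ proportional to $r^{-2}aW\,1\{\|x\|+|Y|\le T\}$. Let $n\to\infty$, then $T\to\infty$ and $c_\chi\to1/2$. Write $E_*$ for expectation under the probability measure $aW\,d\Pi$. The variables $x$, $Y$, $W$ and $\log W$ are integrable under this measure. The lower bound for $A-2\log r$ tends to
$$
-\log a-E_*\log W+1+\beta^T(E_*x-\mu)+\frac1a\Big(E_*Y-\frac a2E_*W+\frac12\Big).
$$
By the equation defining $W$, and since $aE_*W=2(1-a)$, this equals (A.17). This proves (A.16).

Pointwise convergence in probability of convex functions is uniform on compact subsets of an open convex domain (Pollard, 1991). Hence (A.16) holds locally uniformly on $\mathbb R^d\times(1,\infty)$.

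Suppose that $\Lambda>0$. Setting the derivative of $\{\Lambda+\log\Gamma(1-a)\}/a$ to zero gives (2), so $\Psi$ has the unique minimizer $(\beta_t/a,1/a)$ with $a=a(\Lambda)$. On the boundary of a small ball around this point, $\Psi$ exceeds its minimum by a positive amount. By convexity of $A$, this gap extends to the whole exterior of the ball. The localization argument now gives existence of the MLE and
$$
\hat\beta=\beta_t/a+o_P(1),\qquad \|\hat b\|/r=1/a+o_P(1),\qquad \mathcal L(X\hat\beta+G\hat b)=o_P(Nr^2).\tag{A.18}
$$

Suppose that $\Lambda=0$. Then $\min_\beta\Psi(\beta,t)=t\log\Gamma(1-1/t)$ is strictly decreasing in $t$. Any segment from $\{\|\beta\|\le B,\ t\le B\}$ to the point $((B+2)\beta_t,B+2)$ crosses $t=B+1$ within a fixed compact set. By (A.16) and convexity, the minimum of $A$ on the first set exceeds its value at that point by a fixed amount, with probability tending to one. Now (A.15) proves part (b).

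### Infinite $\Lambda$

If $\limsup\kappa/L<2$, then Theorem 2(a) gives (1). We may therefore assume that $\lambda\to\infty$ and $\lambda=o(r^2)$.

Fix $\epsilon\in(0,1)$, and define $r_*>r$ by $m\phi(r_*)=\epsilon Nr^3$. Then $r_*/r\to1$ and $r(r_*-r)\sim\lambda$. Put
$$
\Theta(s)=\log\Big\{\frac mNE\big[e^{s(Z-r)}1\{Z\le r_*\}\big]\Big\}=\log\{\epsilon r^3J(s)\}+s(r_*-r),
$$
where $J(s)=\int_0^\infty e^{-(s-r_*)w-w^2/2}\,dw$. The function $\Theta$ is strictly convex, and $r+\Theta'(s)$ is the mean of $\mathbb N(s,1)$ truncated above at $r_*$. This mean is at most $s$. If $s>r_*$, it is at least $r_*-1/(s-r_*)$.

For fixed $\rho$ and large $n$, the solution $s_\rho$ of $\Theta'(s)=\rho/r$ therefore satisfies
$$
r+\rho/r\le s_\rho\le r_*+(r_*-r-\rho/r)^{-1}.
$$
Thus $s_\rho/r\to1$ and $rJ(s_\rho)\to\infty$. By convexity, $\Theta(s_\rho)=\Theta(s_0)+o(1)$. Moreover,
$$
\lambda\{1+o(1)\}\le\Theta(s_0)\le\Theta(r)\le\lambda+O(\log r).
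$$
Hence $\Theta(s_0)\to\infty$, $\Theta(s_0)/r\to\gamma$, and $\Theta(s_0)=o(r^2)$.

For the upper bound, use Lemma 3 with
$$
\beta=\beta_t,\qquad s=s_0,\qquad v_j=s_0(Z_j-r_*)_+,\qquad M=\Theta(s_0)+\psi(\beta_t).
$$
We can take $V=2\epsilon$, because $E(Z-r_*)_+^2\le2\phi(r_*)/r_*^3$. The exponential average in the lemma has mean $1+o(1)$, because the region $Z>r_*$ contributes $O(1/\{rJ(s_0)\})$. Both averages have variance $o(1)$. Thus
$$
A(\beta_t,s_0/r)\le V_n+\epsilon+o_P(1),\qquad V_n:=\Theta(s_0)+1-I_t+c(\gamma).\tag{A.19}
$$

For the lower bound, fix $\beta'$. Let $\omega_T(x)\propto e^{\beta'^Tx}1\{\|x\|\le T\}$ be a probability density with respect to $F_0$, and put
$$
u=\omega_T(x)\,e^{s_\rho(Z-r)-\Theta(s_\rho)}\,1\{Z\le r_*\}\le\frac{C}{\epsilon r^3J(s_\rho)}=o(r^{-2}).
$$
Under $Q$, the variable $Z$ is a truncated normal with variance at most one. Hence Lemma 2 applies with $\rho_1=\rho$, $\rho_2=0$ and $M=\Theta(s_0)-\rho-E_Q\log\omega_T+o(1)$. The choices $\rho=\pm1-c_\chi$ give
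$$
A(\beta,t)\ge\Theta(s_0)+1+\big[\beta^T(\bar\mu-\mu)-E_Q\log\omega_T\big]\pm(t-1)+c_\chi-\gamma E\chi-o_P(1).
$$
As $n\to\infty$ and then $T\to\infty$, the bracket tends to the tangent plane of $D-I_t$ at $\beta'$. Taking the maximum over both signs and over arbitrarily fine finite nets of $\beta'$, we obtain
$$
A(\beta,t)\ge V_n+D(\beta)+|t-1|-o_P(1)
$$
uniformly on bounded sets. Since $\epsilon$ in (A.19) is arbitrary, the localization argument gives existence of the MLE and (A.18) with $a=1$.

### The direction of $\hat b$

It remains to deduce part (c) from (A.18). Fix $T$ with $F(\|x\|\le T)>0$. Let $\mathcal U$ be the set of $u\in[0,1]^m$ with $\sum u_j=N$ that are supported on $\{j:\|x_j\|\le T\}$.

Fix $\vartheta\in(0,1)$, and let $m'$ be the number of controls with $\|x_j\|\le T$ and $Z_j\ge\vartheta r$. Since $L\ge r^2/2$ for large $n$, we have $m'/N\to\infty$ in probability. Giving weight $N/m'$ to each of these controls yields
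$$
\sum_ju_jZ_j-\|\mathbf h\|\|u\|\ge Nr\{\vartheta-o_P(1)\}.
$$
As $\vartheta$ is arbitrary, the comparison theorem gives
$$
\min_{\|e\|=1}\max_{u\in\mathcal U}\sum_ju_je^Tg_j\ge Nr\{1-o_P(1)\}.
$$
Take the maximizing $u$ for $e=\hat b/\|\hat b\|$, and insert $q=(-\mathbf 1,u)$ into the dual formula for $\mathcal L$. By (A.18),
$$
\bar g^T\hat b\ge r\|\hat b\|-o_P(r^2).
$$
Both $\|\bar g\|/r$ and $a\|\hat b\|/r$ tend to one in probability, so $\|a\hat b-\bar g\|=o_P(r)$.

Finally, the law of $a\hat b-\bar g$ is rotation invariant. Hence
$$
\sqrt N\,e^T(a\hat b-\bar g)=\sqrt N\,o_P(r)\,O_P(p^{-1/2})=o_P(1).
$$
Since $\sqrt N\,e^T\bar g$ is standard normal, part (c) follows. ∎

## A.4 Proof of Corollary 1

By passing to subsequences, we may assume that $\kappa$ is either bounded or tends to infinity.

If $\kappa\to\infty$, then (3) is equivalent to $\Lambda_n\to\infty$. Theorem 3 gives (1) in this case. It also rules out (1) along any subsequence with $\Lambda_n\to\Lambda<\infty$.

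If $\kappa$ is bounded, then (3) is equivalent to $L\to\infty$, which is sufficient by Theorem 2(a). Suppose instead that $m/N$ is bounded along a subsequence. Let $\check g\sim\mathbb N(0,I_p/(N+m))$ be the mean of $g$ over all retained observations.

The model has an intercept, so $\hat b-\bar g+\check g$ is a function of the $x_k$ and the $g_k-\check g$. It is therefore independent of $\check g$. By the symmetry of $\check g$,
$$
\Pr(\|\hat b-\bar g\|\ge\|\check g\|)\ge1/2 .
$$
Since $\|\check g\|^2=\{1+o_P(1)\}\kappa N/(N+m)$, property (1) fails. ∎

## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4, 384–414.
- Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 27–42.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.
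- Chen, Y., Blanchet, J., Dembczynski, K., Nern, L. F. and Flores, A. (2024). Optimal downsampling for imbalanced classification with generalized linear models. arXiv:2410.08994.
- Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- Fu, L. and Ning, Y. (2026). Active estimation and inference for logistic regression with imbalanced data. arXiv:2612.39416.
- Gardner, E. (1988). The space of interactions in neural network models. *J. Phys. A* 21, 257–270.
- Goldman, D. and Zhang, B. (2022). Asymptotic inference for infinitely imbalanced logistic regression. arXiv:2204.13231.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.
- King, G. and Zeng, L. (2001). Logistic regression in rare events data. *Political Analysis* 9, 137–163.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
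- Li, X., Zhu, X. and Wang, H. (2023). Distributed logistic regression for massive data with rare events. arXiv:2304.02269.
- Lyu, J., Zhou, K. and Zhong, Y. (2025). A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323.
- Owen, A. B. (2007). Infinitely imbalanced logistic regression. *J. Mach. Learn. Res.* 8, 761–773.
- Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.
- Salehi, F., Abbasi, E. and Hassibi, B. (2019). The impact of regularization on high-dimensional logistic regression. arXiv:1906.03761.
- Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116, 14516–14525.
- Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*, 1683–1709.
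- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, H. (2020). Logistic regression for massive data with rare events. arXiv:2006.00683.
- Wang, H., Zhang, A. and Wang, C. (2021). Nonuniform negative sampling and log odds correction with rare events data. arXiv:2110.13048.
- Wang, J., Wang, H., Zhang, Q. and Zhang, H. H. (2026). Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597.
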